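# Adaptivity and Coherence Hierarchies for Quantum Channel Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certifying a known quantum channel means deciding whether a black box implements it or is $\varepsilon$-far from it. We show that in average-case (ACID) distance, this task has an infinite hierarchy in the number of rounds of queries, and another in the number of queries used coherently.

Fix $r\ge1$, $L\ge\max(2,2r-1)$ and $0<\varepsilon\le1/1000$. We construct channels of unbounded dimension $d$ that can be certified with $(2/\varepsilon)^{O(L)}$ queries, using experiments of at most $L$ queries in at most $r$ rounds. If every experiment has fewer than $L$ queries or fewer than $r$ rounds, then $d^{\Omega(1)}$ queries are necessary, with an exponent depending on $L$ and $\varepsilon$. This holds with unlimited ancillae and unlimited classical adaptivity between experiments. A variant gives one family that is certifiable with $\mathrm{poly}(1/\varepsilon)$ queries for all $\varepsilon$ at once, and for which the restricted testers need at least $\log d$ queries at $\varepsilon=1/1000$.

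## 1 Introduction

In *channel certification*, an algorithm knows a channel $\mathcal N$, queries an unknown channel $\mathcal M$, and decides whether the two are equal or far apart. Rosenthal, Aaronson, Subramanian, Datta and Gur [RAS+24] showed that in diamond distance this costs a power of the input dimension for every target with nontrivial output. They therefore studied the *ACID distance* $\|\mathcal M-\mathcal N\|_J=\|J_{\mathcal M}-J_{\mathcal N}\|_1$ between Choi states.

In ACID distance some channels are *testable*: their query complexity depends only on $\varepsilon$. The examples in [RAS+24] are unitary, erasure and pure state replacement channels, and all are testable without coherence or adaptivity. That paper asks how the complexity depends on $\mathcal N$ and on the query model, what adaptivity is worth, and whether an optimal tester ever needs more than copies of $J_{\mathcal M}$.

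Related results suggest that the model should matter only polynomially. This is the case for states, where nearly instance-optimal bounds are known for both unentangled [CLO22, CLHL22] and entangled measurements [OW26]. For unitary targets in diamond distance, Chen, Wang and Zhang [CWZ26], building on [FFGO23], found a three-level hierarchy: $\Theta(d/\varepsilon^2)$ queries with incoherent access, $\Theta(d/\varepsilon)$ with coherent access, and $\Theta(\sqrt d/\varepsilon)$ with source code. They asked whether a larger hierarchy exists. The known bounds for the completely depolarizing channel in different models are also polynomially related [FFGO23, RAS+24, GJD26].

We show that in ACID distance, testability itself depends on the model, at infinitely many levels.

### 1.1 Hierarchies for channel certification in ACID distance

We view a tester as a sequence of *experiments*, with only classical information passing between them. An experiment consists of *rounds* of parallel queries, separated by arbitrary quantum operations. A tester is *$(L,r)$-limited* if each of its experiments makes fewer than $L$ queries or has fewer than $r$ rounds. Write $d=\max(d_{\rm in},d_{\rm out})$.

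**Theorem 1.1 (Hierarchy theorem).** *Let $r\ge1$, $L\ge\max(2,2r-1)$ and $0<\varepsilon\le1/1000$. There is an explicit family of channels $\mathcal N$, with $d\to\infty$, such that the following hold for deciding whether $\mathcal M=\mathcal N$ or $\|\mathcal M-\mathcal N\|_J\ge\varepsilon$ with success probability $2/3$.*

1. *A total of $(2/\varepsilon)^{O(L)}$ queries suffices, in independent experiments that each make at most $L$ queries in at most $r$ rounds.*
2. *Every $(L,r)$-limited tester requires $d^{\Omega(1)}$ queries, where the exponent depends on $L$ and $\varepsilon$.*

The gap is the largest possible up to the exponent, since $\tilde O(d_{\rm in}d_{\rm out}^{3/2}/\varepsilon^2)$ single-query experiments certify any channel [RAS+24, Theorem 1.6]. Table 1 shows the two extreme cases. Together they say that parallel queries cannot substitute for rounds, and that rounds cannot substitute for coherent queries.

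| Hierarchy | $O(1)$ queries suffice using | $d^{\Omega(1)}$ queries are necessary using |
|---|---|---|
| Adaptivity, $r\ge1$ | $2r+1$ queries at a time, in $r+1$ rounds | any number of queries at a time, in $r$ rounds |
| Coherence, $L\ge2$ | $L$ queries at a time, in parallel | $L-1$ queries at a time, even sequentially |

*Table 1: Consequences of Theorem 1.1 for fixed parameters and fixed $\varepsilon\le1/1000$.*

A tester that only measures copies of $J_{\mathcal M}$ uses one round. Hence Choi states can be far from optimal, even under entangled measurements.

The family in Theorem 1.1 depends on $\varepsilon$. We can remove this dependence at the price of a smaller lower bound.

**Theorem 1.2 (Hierarchy of testable channels).** *Let $r\ge1$ and $L\ge\max(2,2r-1)$. There is an explicit family of channels, with $d\to\infty$, that can be certified for every $\varepsilon\in(0,1)$ with $(2/\varepsilon)^{O_L(1)}$ queries, in experiments of at most $L$ queries and at most $r$ rounds. Every $(L,r)$-limited tester for this family requires at least $\log d$ queries at $\varepsilon=1/1000$.*

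Hierarchies of both kinds are known for other tasks. Canonne and Gur [CG18] proved a round hierarchy for classical property testing, and Girish, Sinha, Tal and Wu [GSTW24] proved one for quantum query algorithms for partial functions. Oracle problems that resist bounded quantum depth with classical adaptivity appear in [CCL20, CM20]. Hierarchies in the number of jointly measured copies are known for learning properties of states [CCHL21, NTGK25, YLD25], and limited parallel access has been studied for channel learning [SKJ26]. Adaptivity also helps in discriminating two known channels [HHLW10].

In those settings one is free to design the property, the promise, or the quantities to be estimated. In certification one chooses only the single yes-instance, and the tester must reject *every* channel far from it.

### 1.2 Overview of the proof

**Constraints.** One query can test whether a weighted Choi state lies in a prescribed subspace. Trace preservation then imposes linear constraints on that state at no further cost. This is the mechanism behind Choi's criterion for extreme channels [Cho75]. We add auxiliary input modes to $\mathcal N$ in order to choose these constraints. Their role resembles that of proofs of proximity in classical testing separations [FF06].

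**Transposes.** After this test, it remains to decide whether a Hermitian matrix $H$ is close to zero. For a random $H$, this is easy given suitable access to both $H$ and $H^\top$, and hard given $H$ alone. The same asymmetry underlies the advantage of conjugate access in [KWM24] and [RAS+24, Theorem 1.10]. Our constraints force the black box itself to supply partial transposes of $H$.

**Masks.** A mode that enforces a constraint also gives a tester access to the constrained operator. We make this access useless by tensoring the operator with untransposed copies of $H$. The useful signal lies in correlations between two wires that share one such mask. No linear constraint mentions these correlations, but positivity forces them to exist, by a second-moment argument as in finite de Finetti theorems [DF80].

**The chain.** We spread the signal over $L$ *stations* in a line. To see it, an experiment must query them all and connect each to its neighbors. Some stations necessarily emit part of the signal as output, which only a later query can receive. This forces $r$ rounds.

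### 1.3 Open problems

**Remaining parameters.** Does Theorem 1.1 extend to $r\le L<2r-1$? Can the lower bound in Theorem 1.2 be raised to $d^{\Omega(1)}$?

**Natural channels.** Our channels are designed for the separation, and our exponents are small. Do the hierarchies collapse for Pauli channels, or for channels computed by shallow circuits?

## 2 Preliminaries

Random variables are in boldface. A subscript $L$ in asymptotic notation allows dependence on $L$; otherwise the hidden constants in the proofs are universal.

### 2.1 States, norms and Gaussians

We write $|\Phi\rangle$ for the normalized maximally entangled state, $\Phi=|\Phi\rangle\langle\Phi|$, and $J_{\mathcal M}=(\mathcal M\otimes\mathcal I)\Phi$. The Pauli matrices are $\sigma_x,\sigma_y$ and $Z=\sigma_z$. A *contraction* is an operator of norm at most 1.

Let $\operatorname{ntr}$ denote the trace or partial trace divided by the dimension traced over, and let $\|F\|_{\bar p}=(\operatorname{ntr}|F|^p)^{1/p}$. Then
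$$\|F\|_{\bar1}\le\|F\|_{\bar2},\qquad \|F\|_{\bar2}^2\le\|F\|_{\bar1}\|F\|_\infty,\qquad \|FG\|_{\bar1}\le\|F\|_{\bar2}\|G\|_{\bar2}.\tag{1}$$
Partial transposition preserves $\|\cdot\|_{\bar2}$. Also $\langle\Phi|F\otimes G|\Phi\rangle=\operatorname{ntr}(F^\top G)$. If a state $\rho$ and a projection $\Pi$ satisfy $\operatorname{tr}(\Pi\rho)\ge1-\gamma$, then $\|\rho-\Pi\rho\Pi\|_1\le2\sqrt\gamma$ by the gentle operator lemma [Wil19, Section 9.4].

For a uniformly random Hermitian Pauli string $\boldsymbol P$ of dimension $D$,
$$\mathbb E[\boldsymbol P\otimes\boldsymbol P]=\mathrm{SWAP}/D,\qquad \mathbb E[\boldsymbol P\otimes\boldsymbol P^\top]=\Phi.\tag{2}$$

We use two facts about centered jointly Gaussian variables [Jan97, Chapters 3 and 5].

- *Wick's formula.* The expectation of a product is the sum, over perfect matchings of the factors, of the product of the matched covariances. If some disjoint pairs $\boldsymbol g\boldsymbol g'$ are replaced by $\boldsymbol g\boldsymbol g'-\mathbb E[\boldsymbol g\boldsymbol g']$, then matchings containing any of those pairs are omitted.
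- *Hypercontractivity.* A real polynomial $\boldsymbol p$ of degree $e$ in these variables satisfies $(\mathbb E\boldsymbol p^4)^{1/2}\le3^e\,\mathbb E\boldsymbol p^2$.

### 2.2 Query models for channel testers

**Definition 2.1.** A *round* applies $\mathcal M$ in parallel to one or more registers. An *experiment* prepares a state, performs a sequence of rounds separated by arbitrary channels, and then measures and discards all its registers. A *tester* runs a sequence of experiments and accepts or rejects according to their outcomes. Ancillae are unlimited. The number of rounds in each experiment and the number of queries in each round are fixed in advance. Everything else may depend on the outcomes of earlier experiments.

Fixing the schedule loses little. A limited tester that makes at most $q$ queries and chooses its schedule adaptively can be simulated with $O_L(q^2)$ queries on a fixed schedule. To do so, alternate experiments of $L-1$ sequential queries with experiments of $r-1$ rounds of $q$ queries each.

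## 3 Enforcing constraints with a support test

**Definition 3.1.** A *system* consists of a space $\mathsf E$ and a finite set of *modes* $c$. Each mode has registers $\mathsf X_c,\mathsf O_c$ and a linear map $T_c:\mathsf E\to\mathsf O_c\mathsf X_c$. Put
$$\mathsf X=\bigoplus_c\mathsf X_c,\qquad \mathsf O=\bigoplus_c\mathsf O_c,\qquad T=\sum_c\sqrt{\dim\mathsf X_c}\;T_c:\mathsf E\to\mathsf{OX}.$$
For an operator $\tau$ on $\mathsf E$, let $\mathcal N_\tau$ be the superoperator from $\mathsf X$ to $\mathsf O$ with Choi operator $T\tau T^\dagger/\dim\mathsf X$. Call $\tau$ *feasible* if $\tau\succeq0$ and $\operatorname{tr}_{\mathsf O}(T_c\tau T_c^\dagger)=I/\dim\mathsf X_c$ for every $c$.

The spaces $\mathsf O_c$ are orthogonal, so $\mathcal N_\tau$ is a channel whenever $\tau$ is feasible. For any channel $\mathcal M$ from $\mathsf X$ to $\mathsf O$, let $J_{\mathcal M,c}$ be the Choi state of its restriction to inputs in $\mathsf X_c$.

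**Lemma 3.2 (Support test).** *Fix $t$ modes and $\delta\in(0,1)$. There is a tester with $O(t^2/\delta^2)$ independent single-query experiments that always accepts $\mathcal N_\tau$ for feasible $\tau$. It rejects $\mathcal M$ with probability at least $0.9$ unless some $\tau\succeq0$ satisfies*
$$\|J_{\mathcal M,c}-T_c\tau T_c^\dagger\|_1\le\delta\tag{3}$$
*for all $t$ modes. In that case these modes also satisfy*
$$\|\operatorname{tr}_{\mathsf O}(T_c\tau T_c^\dagger)-I/\dim\mathsf X_c\|_1\le\delta.\tag{4}$$

*Proof.* Sum over the chosen modes to define $T'=\sum_cT_c$ and $|\phi\rangle=t^{-1/2}\sum_c|\Phi_{\mathsf X_c}\rangle$. Prepare $\rho=(\mathcal M\otimes\mathcal I)\phi$ and measure the projection $\Pi$ onto the range of $T'$. Repeat, and reject if the projection ever fails. If $\mathcal M=\mathcal N_\tau$, then $\rho=T'\tau T'^\dagger/t$ and it never fails.

If the failure probability exceeds $(\delta/2t)^2$, then $O(t^2/\delta^2)$ repetitions detect this. Otherwise $\|\rho-\Pi\rho\Pi\|_1\le\delta/t$, and $\Pi\rho\Pi=T'\tau T'^\dagger/t$ for some $\tau\succeq0$. Projecting the reference register onto $\mathsf X_c$ and multiplying by $t$ gives (3). Since $\mathcal M$ preserves trace, (4) follows. ∎

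For example, take two modes, with $\mathsf E=\mathsf O_0$ in one and $\mathsf E=\mathsf X_1$ in the other. The remaining registers are trivial and both maps are the identity. The second mode forces $\tau$ to be maximally mixed. The support test therefore certifies that the first mode outputs the maximally mixed state, using $O(1/\delta^2)$ queries. From copies of that state alone, the task needs $\Omega(\dim\mathsf E)$ copies [OW15].

If a mode $0$ has $\dim\mathsf X_0=(1-w)\dim\mathsf X$, then all channels $\mathcal M,\mathcal N$ satisfy
$$(1-w)\|J_{\mathcal M,0}-J_{\mathcal N,0}\|_1\le\|\mathcal M-\mathcal N\|_J\le\|J_{\mathcal M,0}-J_{\mathcal N,0}\|_1+4\sqrt w.\tag{5}$$
The first inequality follows by projecting the reference onto $\mathsf X_0$. The second follows from $\|\Phi_{\mathsf X}-\Phi_{\mathsf X_0}\|_1=2\sqrt w$.

### 3.1 Ports, checks and links

Our space $\mathsf E$ will be a direct sum of *sectors*. A *port* $p$ is an isometry $U_p$ from one sector into $\mathsf O_p\otimes\mathbb C^2\otimes\mathbb C^{n_p}$, extended by zero to the other sectors. We call the qubit its *flag* and the last factor its *data*. Given $\tau$, define
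$$\mu_p=\operatorname{tr}_{\mathsf O_p}(U_p\tau U_p^\dagger),\qquad W_p=n_p\operatorname{tr}_{\rm flag}(Z\mu_p).$$
The port *displays* $W$ if $\mu_p=(I+Z\otimes W)/2n_p$.

We use two kinds of mode built from ports. In both, $\mathsf X_c$ consists of the flag and the data, and the Pauli matrices act on the flag.

- The *check* on $p$ has $\mathsf O_c=\mathbb C^3\otimes\mathsf O_p$ and
$$T_c=\tfrac1{\sqrt2}|0\rangle U_p+\tfrac12|1\rangle\sigma_xU_p+\tfrac12|2\rangle\sigma_yU_p.$$
- The *link* between $p$ and $p'$, where $n_p=n_{p'}$, has $\mathsf O_c=\mathsf O_p\oplus\mathsf O_{p'}$ and
$$T_cv=(U_pv\oplus\sigma_xU_{p'}v)/\sqrt2.$$

If the ports involved display a common $W$, then (4) holds with $\delta=0$. The following is an approximate converse.

**Lemma 3.3.** *Inequality (4) for a check implies*
$$\|\mu_p-(I+Z\otimes W_p)/2n_p\|_1\le3\delta.$$
*For a link it implies $\|W_p-W_{p'}\|_{\bar1}\le2\delta$ and $|\operatorname{tr}\mu_p+\operatorname{tr}\mu_{p'}-2|\le2\delta$.*

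*Proof.* Let $\Delta$ be the difference inside the norm in (4). In the Pauli expansion of $\mu_p$ on the flag, a check keeps the $I$ component, halves the $\sigma_x$ and $\sigma_y$ components, and removes the $Z$ component. The operator to be bounded is thus $2\Delta-I\otimes\operatorname{ntr}_{\rm flag}\Delta$, which has trace norm at most $3\delta$.

For a link, $\Delta=(\mu_p+\sigma_x\mu_{p'}\sigma_x)/2-I/2n_p$. The claims follow by considering $\operatorname{tr}_{\rm flag}(Z\Delta)$ and $\operatorname{tr}\Delta$. ∎

## 4 Construction of the channels

Fix $L$ and $r$ as in Theorem 1.1, and note that $r<L$. The other parameters are an integer $k\ge4$ and a power of two $D\ge2$.

A *slot* is a register made of $2L$ *cells*, each of dimension $D$. Its dimension is $n=D^{2L}$. For $\gamma\subseteq[2L]$, let $H^\gamma$ be the partial transpose of $H$ on the cells in $\gamma$. For an operator $W$ on four slots and a pair $\Gamma=(\gamma_1,\gamma_2)$, let $W^\Gamma$ be its partial transpose on $\gamma_1$ in the first slot and $\gamma_2$ in the second.

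For $j\in[L-1]$ let $\pi_j=[L-1]\cup\{L-1+j\}$, and let $\bar\pi_j$ be its complement in $[2L]$. These $2L-2$ sets are distinct and have size $L$. Define
$$\Gamma_1=(\emptyset,\pi_1),\qquad \Gamma_j=(\bar\pi_{j-1},\pi_j)\quad(1<j<L),\qquad \Gamma_L=(\bar\pi_{L-1},\emptyset).$$

We now list the sectors and modes. For each Hermitian $H$ on a slot, we also specify a block-diagonal operator $\tau(H)$, with one block per sector. **The channel to be certified is $\mathcal N=\mathcal N_{\tau(0)}$.**

**The main sector.** This consists of a flag and a slot, with block $(I+Z\otimes H)/2n$. Its *main port* is the identity map, and is checked. Mode $0$ is
$$T_0v=v\otimes|\Phi_{\rm pad}\rangle.$$
Here $\mathsf O_0$ holds the flag and one half of the pad, and $\mathsf X_0$ holds the slot and the other half. We choose the size of the pad below.

**The power sector.** This consists of $k$ copies of the main sector, and its block is the $k$-th tensor power of the main block. Port $(i)$ selects copy $i$ and is linked to the main port.

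For distinct $i_1,\dots,i_4$, port $(i_1,\dots,i_4)$ first applies CNOT gates from flags $i_2,i_3,i_4$ onto flag $i_1$. It then selects that flag, with the four slots in the given order as data. It displays $H^{\otimes4}$. Each such port is linked to port $(1,2,3,4)$.

**Transposers.** For each $j\in[L]$, pass from $(\emptyset,\emptyset)$ to $\Gamma_j$ by adding one cell at a time. Each step has its own sector, called a *transposer*.

Consider a step that adds the cell $\mathsf A$ to $\Gamma$. Let $\mathsf B$ be the other cells of the four slots, and let $\mathsf A'$ be an extra cell. The sector is
$$\Big(\mathbb C\,|+\rangle|\Phi\rangle_{\mathsf{AA}'}\ \oplus\ |-\rangle\otimes\mathsf{AA}'\Big)\otimes\mathsf B.$$
Its *in-port* has data $\mathsf{AB}$ and its *out-port* has data $\mathsf A'\mathsf B$, with $\mathsf A'$ taking the place of $\mathsf A$. Both use the first qubit as their flag, and both are checked. The first in-port of each sequence is linked to port $(1,2,3,4)$. Every later in-port is linked to the preceding out-port.

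Let $Y=(H^{\otimes4})^\Gamma$ act on $\mathsf{AB}$. Let $\mathcal P=(\mathcal I-\mathcal D_{\mathsf A})(\mathcal I-\mathcal D_{\mathsf A'})$, where $\mathcal D$ completely depolarizes a cell. The block is
$$\frac1{2\dim\mathsf B}\Big(|+\rangle\langle+|\otimes\Phi+|-\rangle\langle+|\otimes Y\Phi+|+\rangle\langle-|\otimes\Phi Y+|-\rangle\langle-|\otimes\big(I/D^2+\mathcal P(Y\Phi Y)\big)\Big).\tag{6}$$
We have $Y\Phi=Y'\Phi$, where $Y'$ is $Y^{\top_{\mathsf A}}$ acting on $\mathsf A'\mathsf B$. Tracing out either $\mathsf A$ or $\mathsf A'$ annihilates the image of $\mathcal P$. So the in-port displays $Y$ and the out-port displays $Y^{\top_{\mathsf A}}$.

**Stations.** For $j\in[L]$, *station* $j$ is a sector with $k$ *wires* and one *mask*. A wire has a flag, a left slot if $j>1$, and a right slot if $j<L$. The mask has two slots, or three if $j\in\{1,L\}$.

A wire and the mask together have four slots. We number them so that a left slot is first, a right slot is second, and the mask takes the remaining positions. Factor $(H^{\otimes4})^{\Gamma_j}=Y_{\rm wire}\otimes Y_{\rm mask}$ accordingly. The block is
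$$\frac12\sum_{u=\pm1}(I+uY_{\rm mask})\otimes(I+uZ\otimes Y_{\rm wire})^{\otimes k},\tag{7}$$
divided by the dimension of the sector.

The *near* slots of station $j$ are its right slots if $j\le r$, and its left slots otherwise. The other wire slots, if any, are *far*.

Port $(j,i)$ uses the flag of wire $i$. Its data are the four slots of wire $i$ and the mask, followed by the near slots of the other wires. It displays $(H^{\otimes4})^{\Gamma_j}\otimes I$. We link it to the last out-port of the $j$-th sequence of transposers. To match dimensions, we append to that out-port $k-1$ maximally entangled pairs of slots, placing one half of each in the data.

A station is *open* if $2\le j\le2r-2$, and *closed* otherwise. The following modes only regroup the tensor factors of a station, placing the stated slots in $\mathsf X_c$ and everything else in $\mathsf O_c$.

- An open station has a *run mode*, whose input is its near slots, and a *reverse mode*, whose input is its far slots.
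- A closed station has a *run mode*, whose input is all its near and far slots.

**The pad.** Let $\Lambda=\sum_{c\ne0}(\dim\mathsf X_c+\dim\mathsf O_c)$, and give each half of the pad dimension $\Lambda^2$. There are $O_L(k^4)$ modes. With $w$ as in (5),
$$n^k\le\Lambda\le n^{O_L(k)},\qquad w\le1/\Lambda,\qquad d\le2\Lambda^3.\tag{8}$$

**Lemma 4.1.** *If $\|H^\gamma\|_\infty\le1/2$ for all $\gamma$, then $\tau(H)$ is feasible and $\|\mathcal N_{\tau(H)}-\mathcal N\|_J\ge\|H\|_{\bar1}/2$.*

*Proof.* Linked ports display equal operators, so all checks and links are satisfied. Tracing out the flags of a station leaves the maximally mixed state. This handles the run and reverse modes, and mode $0$ is similar.

Positivity is immediate except for (6). Replacing $I/D^2+\mathcal P(Y\Phi Y)$ there by $Y\Phi Y$ gives a positive semidefinite operator. The difference is also positive semidefinite, because
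$$I/D^2+\mathcal P(Y\Phi Y)-Y\Phi Y\succeq(I-Y^2-Y'^2)/D^2\succeq0.$$
The distance bound follows from (5). ∎

The next two sections prove the following statements.

**Theorem 4.2 (Upper bound).** *There is a universal constant $C$ with the following property. If $\varepsilon\in(0,1)$ and $k\ge(2/\varepsilon)^{CL}$, then $\mathcal N$ can be certified at distance $\varepsilon$ with $(2/\varepsilon)^{O(L)}$ queries, in independent experiments of at most $L$ queries and at most $r$ rounds.*

**Theorem 4.3 (Lower bound).** *There is $\xi=\xi(L)>0$ with the following property. If $D$ is sufficiently large in terms of $L$, then every $(L,r)$-limited tester that certifies $\mathcal N$ at distance $1/1000$ makes at least $D^\xi/k$ queries.*

*Proof of Theorem 1.1.* Fix $k=\lceil(2/\varepsilon)^{CL}\rceil$ and let $D$ grow. By (8), $d\le D^{O_L(k)}$, so both parts follow. ∎

*Proof of Theorem 1.2.* Take $k=\lfloor D^{\xi/3}\rfloor$ for large $D$. The lower bound is at least $k^2$, while $\log d=O_L(k\log k)$.

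For the upper bound, use Theorem 4.2 if it applies. Otherwise $n\le(2/\varepsilon)^{O_L(1)}$, and there are two cases. If $\varepsilon<16/\sqrt\Lambda$, then $d\le\mathrm{poly}(1/\varepsilon)$ and [RAS+24, Theorem 1.6] suffices.

If $\varepsilon\ge16/\sqrt\Lambda$, run the support test on mode $0$ with $\delta=\varepsilon/16$. Let $\rho$ be the marginal of $J_{\mathcal M,0}$ on the flag and slot, after replacing any output outside $\mathsf O_0$ by a fixed state in $\mathsf O_0$. If $\mathcal M=\mathcal N$, then $\rho=I/2n$. If $\mathcal M$ is $\varepsilon$-far and (3) holds, then $\|\rho-I/2n\|_1\ge\varepsilon/2$ by (5). Single-copy tomography distinguishes these cases with $\mathrm{poly}(n/\varepsilon)$ queries. ∎

## 5 Upper bound

### 5.1 Robustness of a transposer

Partial transposition can greatly enlarge an error in trace norm. The checks let us work in the 2-norm instead.

**Lemma 5.1.** *Suppose $\tau\succeq0$ satisfies (4) for both checks of a transposer. Then there are Hermitian contractions $\widehat W_{\rm in},\widehat W_{\rm out}$ such that*
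$$\|W_{\rm in}-\widehat W_{\rm in}\|_{\bar1},\quad \|W_{\rm out}-\widehat W_{\rm out}\|_{\bar1},\quad \|\widehat W_{\rm in}^{\top_{\mathsf A}}-\widehat W_{\rm out}\|_{\bar2}\ =\ O(\sqrt\delta).$$

*Proof.* Write $2\dim\mathsf B$ times the block of $\tau$ in this sector as
$$|+\rangle\langle+|\otimes\Phi\otimes\alpha+|-\rangle\langle+|\otimes\beta+|+\rangle\langle-|\otimes\beta^\dagger+|-\rangle\langle-|\otimes\omega.$$
By positivity, $\beta=\omega^{1/2}V\Phi\alpha^{1/2}$ for a contraction $V$. Every operator of the form $F\Phi$ on $\mathsf{AA}'\mathsf B$ equals $Y\Phi$ for some $Y$ on $\mathsf{AB}$. Taking $F=\omega^{1/2}V$ gives
$$\beta=Y\Phi\alpha^{1/2},\qquad Y\Phi Y^\dagger\preceq\omega.$$

Now trace out $\mathsf A'$. The diagonal blocks of $2n^4\mu_{\rm in}$ are $I\otimes\alpha$ and $\omega'=D\operatorname{tr}_{\mathsf A'}\omega\succeq YY^\dagger$. Moreover, $W_{\rm in}$ is the Hermitian part of $Y\alpha^{1/2}$.

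By Lemma 3.3, both $\alpha$ and $\omega'$ are within $6\delta$ of $I$ in $\|\cdot\|_{\bar1}$. Since $(\sqrt x-1)^2\le|x-1|$, their square roots are within $\sqrt{6\delta}$ of $I$ in $\|\cdot\|_{\bar2}$. Write $Y=\omega'^{1/2}V_{\rm in}$ with $V_{\rm in}$ a contraction. Then by (1),
$$\|Y-V_{\rm in}\|_{\bar2}\le\sqrt{6\delta},\qquad\|Y\alpha^{1/2}-V_{\rm in}\|_{\bar1}=O(\sqrt\delta).$$

Tracing out $\mathsf A$ instead gives a contraction $V_{\rm out}$ with the same bounds, where $Y^{\top_{\mathsf A}}$ replaces $Y$. Let $\widehat W_{\rm in}$ and $\widehat W_{\rm out}$ be the Hermitian parts of $V_{\rm in}$ and $V_{\rm out}$. ∎

### 5.2 The tester

Set
$$\lambda=\varepsilon^4/400,\qquad\theta=\lambda^{L+1}/2,\qquad\kappa=\lceil2/\theta^2\rceil,\qquad\delta=(\theta/C'L)^8,$$
where $C'$ is a large universal constant. Choose $C$ so that $k\ge\kappa$.

In the experiment below, any output of a query in mode $c$ that lies outside $\mathsf O_c$ is replaced by a fixed state in $\mathsf O_c$. This preserves (3).

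**The chain experiment.** Prepare $k$ maximally entangled pairs of slots. Send one half of each toward station $r$ and the other half toward station $r+1$. Proceed outward in both directions. At each station, query its run mode with the $k$ incoming slots as the near slots.

- At an open station, pass on the far slots of the output.
- At a closed station other than $1$ and $L$, prepare $k$ fresh maximally entangled pairs. Use one half of each as the far input slots, and pass on the other halves.

Finally measure $Z$ on all flags. Let $\boldsymbol s_i\in\{\pm1\}$ be the product of the outcomes on wire $i$ over all stations. Output $\boldsymbol s^2$, where $\boldsymbol s=\kappa^{-1}\sum_{i\le\kappa}\boldsymbol s_i$.

This makes $L$ queries. A query has to wait only if it receives the output of an open station, so $r$ rounds suffice.

**Algorithm 1.**

1. Run the support test with accuracy $\delta$ on all modes, except for links involving a copy or wire of index greater than $\kappa$. Reject if it rejects.
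2. Repeat the chain experiment $O(\theta^{-4})$ times. Accept if and only if the average output is less than $3\theta^2/4$.

*Proof of Theorem 4.2.* Step 1 uses $O(\kappa^4+L\kappa+L^2)$ modes, so the total number of queries is $(2/\varepsilon)^{O(L)}$.

If $\mathcal M=\mathcal N$, then Step 1 passes. Each run mode outputs a maximally mixed state, so $\mathbb E\boldsymbol s^2=1/\kappa\le\theta^2/2$.

Now suppose $\|\mathcal M-\mathcal N\|_J\ge\varepsilon$. By Lemma 3.2 we may assume that some $\tau\succeq0$ satisfies (3) on the tested modes. We make no other assumption about $\tau$. By Hoeffding's inequality it suffices to prove $\mathbb E\boldsymbol s^2\ge\theta^2$.

*The power sector.* Let $H=W_{\rm main}$. By (8), $4\sqrt w\le\varepsilon/4$. So (3), (5) and Lemma 3.3 give $\|H\|_{\bar1}\ge\varepsilon/2$. Choose a Hermitian unitary $R$ with $\operatorname{ntr}(HR)=\|H\|_{\bar1}$.

Let $\tau'$ be the block of $\tau$ in the power sector, and let $z_i$ be $Z\otimes R$ on copy $i$. The links to the main port give $|\operatorname{tr}\tau'-1|\le3\delta$, and $\operatorname{tr}(\tau'z_i)\ge\varepsilon/3$ for $i\le\kappa$. By Jensen's inequality,
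$$\operatorname{tr}\Big(\tau'\big(\kappa^{-1}\textstyle\sum_{i\le\kappa}z_i\big)^4\Big)\ge\varepsilon^4/100.$$
At most a $6/\kappa$ fraction of the 4-tuples have a repeated index. Hence some tuple of distinct indices satisfies
$$\operatorname{ntr}\big(W_{(i_1,\dots,i_4)}R^{\otimes4}\big)=\operatorname{tr}(\tau'z_{i_1}z_{i_2}z_{i_3}z_{i_4})\ge2\lambda.$$

By the links, $W_{(1,2,3,4)}$ is within $2\delta$ of this port's operator in $\|\cdot\|_{\bar1}$. It is also within $2\delta$ of $W_{(2,1,3,4)}$, which is $W_{(1,2,3,4)}$ with its first two slots swapped. By Lemma 5.1 for the first transposer of any sequence, it is within $O(\sqrt\delta)$ of a Hermitian contraction. Averaging that contraction over the swap gives a swap-invariant Hermitian contraction $W$ with
$$\|W-W_{(1,2,3,4)}\|_{\bar1}=O(\sqrt\delta),\qquad\operatorname{ntr}(WR^{\otimes4})\ge\lambda.\tag{9}$$

*The transposers.* By (1), contractions at distance $O(\sqrt\delta)$ in $\|\cdot\|_{\bar1}$ are at distance $O(\delta^{1/4})$ in $\|\cdot\|_{\bar2}$. Apply Lemmas 3.3 and 5.1 along the at most $2L$ transposers leading to station $j$. The last one yields a Hermitian contraction $\widehat W_j$ such that, for all $i\le\kappa$,
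$$\|\widehat W_j-W^{\Gamma_j}\|_{\bar2}=O(L\delta^{1/4}),\qquad\|W_{(j,i)}-\widehat W_j\otimes I\|_{\bar1}=O(\sqrt\delta).\tag{10}$$

*The signal on one wire.* For Hermitian $F$ on a slot, define
$$\mathcal T(F)=\operatorname{ntr}_{1,3,4}\big(W(F\otimes I\otimes R\otimes R)\big).$$
This map sends Hermitian contractions to Hermitian contractions. It is self-adjoint for the inner product $\operatorname{ntr}(FF')$, because $W$ is swap-invariant.

Let $R'=R$ if $L$ is even, and $R'=\mathcal T(R)$ if $L$ is odd. Let $S_j$ be the tensor product of $R$ over the mask slots of station $j$, except that slot 2 of station $L$ gets $R'$. Put $K_j=\operatorname{ntr}_{\rm mask}(\widehat W_jS_j)$ and
$$\Theta=\langle\Phi|^{\otimes(L-1)}\,K_1\otimes\dots\otimes K_L\,|\Phi\rangle^{\otimes(L-1)}.$$
Here the $j$-th pair joins the right slot of $K_j$ to the left slot of $K_{j+1}$.

This multilinear expression is bounded in absolute value by $\prod_j\|K_j\|_{\bar2}$, by repeated use of Cauchy–Schwarz. So replacing every $\widehat W_j$ by $W^{\Gamma_j}$ changes it by $O(L^2\delta^{1/4})$. After this replacement the transposes cancel, since
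$$\langle\Phi|F^{\pi_j}\otimes F'^{\bar\pi_j}|\Phi\rangle=\operatorname{ntr}(FF').$$
The resulting value is $\operatorname{ntr}(R'\mathcal T^L(R))=\operatorname{ntr}(R\,\mathcal T^{2\lceil L/2\rceil}(R))$. Apply Jensen's inequality to the spectral measure of $\mathcal T$ at the unit vector $R$, whose mean is at least $\lambda$ by (9). This gives
$$\Theta\ge\lambda^{L+1}-O(L^2\delta^{1/4})\ge3\theta/2.\tag{11}$$

*The actual experiment.* For the analysis, also measure mask $j$ with the POVM $\{(I\pm S_j)/2\}$. Let $\boldsymbol u\in\{\pm1\}$ be the product of these outcomes. This does not affect the distribution of $\boldsymbol s$. We claim that for each $i\le\kappa$,
$$|\mathbb E[\boldsymbol s_i\boldsymbol u]-\Theta|=O(L\sqrt\delta).\tag{12}$$

For $j\le r$, consider the product of the mask outcomes and the wire-$i$ flag outcomes at stations $1,\dots,j$. Let $F_j$ be the corresponding observable on the $k$ slots entering station $j$. It is a Hermitian contraction. If $J_j$ is the Choi state of the run mode of $\mathcal M$ at that station, then
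$$F_j^\top=n^k\operatorname{tr}_{\text{all but near}}\big(J_j(Z_i\otimes S_j\otimes F_{j-1})\big),\qquad F_0=1,\tag{13}$$
where $F_{j-1}$ acts on the far slots. For an open station or an end station, this is the usual formula for the adjoint of a channel. For any other closed station, it follows from that formula by contracting with the fresh entangled pairs.

Define Hermitian contractions on a single slot by $G_0=1$ and $G_j^\top=\operatorname{ntr}_{\rm far}(K_jG_{j-1})$. We show by induction that
$$\|F_j-G_j\otimes I\|_{\bar1}=O(j\sqrt\delta),$$
where $G_j$ acts on wire $i$.

Let $\Delta=F_{j-1}-G_{j-1}\otimes I$. Since $\pm Z_i\otimes S_j\otimes\Delta\preceq I\otimes|\Delta|$, the contribution of $\Delta$ to (13) has $\|\cdot\|_{\bar1}$ norm at most $\operatorname{tr}(J_j|\Delta|)$. The far marginal of $J_j$ is within $2\delta$ of maximally mixed. For open stations this follows from (3) for the run mode and (4) for the reverse mode, and for closed stations it holds exactly. The contribution is therefore at most $\|\Delta\|_{\bar1}+4\delta$.

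In the remaining term of (13), replace $J_j$ by the block of $\tau$, at a cost of $\delta$. The result is the normalized trace of $W_{(j,i)}(G_{j-1}\otimes S_j)$ over the mask and the far slot of wire $i$. By (10), this is within $O(\sqrt\delta)$ of $G_j^\top\otimes I$. This completes the induction.

The same argument applies to stations $L,L-1,\dots,r+1$. Evaluating the two resulting observables on the central entangled pairs proves (12).

By (11) and (12), $\mathbb E[\boldsymbol s\boldsymbol u]\ge\theta$. Since $\boldsymbol u^2=1$, Cauchy–Schwarz gives $\mathbb E\boldsymbol s^2\ge\theta^2$. ∎

## 6 Lower bound

Let $\eta=1/16$ and
$$\boldsymbol H=\frac\eta n\sum_P\boldsymbol g_PP,$$
where $P$ ranges over the $n^2$ Hermitian Pauli strings on a slot and the $\boldsymbol g_P$ are independent standard real Gaussians.

Fix an $(L,r)$-limited tester making $q$ queries. We may assume that its operations are isometries, and that each experiment ends by measuring its whole workspace in the standard basis. Let $p(H)$ be its acceptance probability on $\mathcal N_{\tau(H)}$. This extends to a real polynomial of degree $O(qk)$ in all Hermitian $H$. We will show that $\mathbb Ep(\boldsymbol H)$ is close to $p(0)$.

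### 6.1 Expansion into diagrams

Write $\tau(H)-\tau(0)$ as a sum of *monomials*, each supported on one sector.

- The main sector has one monomial. The power sector has one for each nonempty set of copies.
- By (7), a station has one monomial for each nonempty set of wires. The mask occurs exactly when this set has odd size.
- A transposer has two *linear* monomials, containing $Y\Phi$ and $\Phi Y$, and eight *quadratic* ones.

To define the quadratic monomials, note that $Y\Phi Y$ is a tensor product over four slots, with two occurrences of $H$ in each. Split each factor into its mean under $\boldsymbol H$ and a centered part. In the slot containing $\mathsf A$, the mean is $\eta^2I/D^2$, which $\mathcal P$ annihilates. In each of the other three slots, the mean is $\eta^2I$. This leaves eight terms, and each contains two occurrences of $H$ in the slot of $\mathsf A$.

Call the cell $\mathsf A$ of a transposer *exposed*, and all other cells of all slots *hidden*. The *pattern* of a slot is the set of cells on which $H$ is transposed there. By construction:

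> **(P)** An exposed cell is not in the pattern of its slot. In every slot, at most $L$ of the $2L$ cells are exposed or in the pattern.

We next represent monomials by contractions. For a linear map $K:\mathsf F\to\mathsf E$, define $V_K:\mathsf X\to\mathsf{OF}$ by
$$V_K|x\rangle=\sum_f(I\otimes\langle x|)TK|f\rangle\otimes|f\rangle.$$
Direct calculation gives
$$\mathcal N_{KGK'^\dagger}(\rho)=\operatorname{tr}_{\mathsf F}\big((I\otimes G^\top)V_K\rho V_{K'}^\dagger\big),\qquad V_K^\dagger V_K=\big(\operatorname{tr}_{\mathsf O}(TKK^\dagger T^\dagger)\big)^\top.\tag{14}$$
We call $\mathsf F$ the *environment* of the query, and use the following maps $K$.

- For a sector other than a transposer, $\mathsf F$ is the sector and $K$ is its inclusion divided by $\sqrt{\dim\mathsf F}$. Then $KK^\dagger\preceq\tau(0)$.
- For a transposer, $\mathsf F=\mathsf B$ and $K=|v\rangle\otimes I/\sqrt{2\dim\mathsf B}$. Here $|v\rangle$ is $|+\rangle|\Phi\rangle$, or $|-\rangle(P\otimes I)|\Phi\rangle$ for a Pauli string $P$. Both port marginals of $KK^\dagger$ are dominated by the maximally mixed state.

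In either case $V_K$ is a contraction, by (14).

Now substitute a Pauli string for each occurrence of $H$ in a monomial, omitting the centering. The result is a linear combination of terms $KGK'^\dagger$, with coefficients of total absolute value at most 4. Indeed, each depolarizing map in $\mathcal P$ is an average of Pauli conjugations. The operator $G$ is a unitary tensor product, consisting of copies of $Z$ on flags and the substituted Paulis on the hidden cells, transposed according to the pattern. The coefficients and the maps $K,K'$ depend only on the Paulis at the exposed cell.

**Definition 6.1.** A *diagram* specifies:

1. a nonempty set of *active* queries;
2. a monomial and a mode for each active query;
3. a perfect matching of all the occurrences of $H$, with no edge inside a single slot.

Slots of different queries are regarded as different. The *size* $\ell$ of the diagram is its number of occurrences of $H$.

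The acceptance probability is multilinear in the queries. Expand each query into $\mathcal N$ and the monomials. At each active query, also split the input as $\rho=\sum_c\Pi_c\rho$, where $\Pi_c$ projects onto $\mathsf X_c$. Wick's formula then expresses $\mathbb Ep(\boldsymbol H)-p(0)$ as a sum over diagrams.

The *value* of a diagram is $\eta^\ell$ times an average over independent uniform Pauli strings, one per edge, each substituted at both ends of its edge. By (14), the quantity being averaged is a combination, with total absolute coefficient at most $4^\ell$, of amplitudes
$$\langle\psi'|\,\Pi_{\rm accept}\otimes G^\top\,|\psi\rangle.\tag{15}$$
Here $G$ acts on the environments of all active queries. The vector $|\psi\rangle$ is the purified run of the tester, with $V_K\Pi_c$ at active queries and an isometric dilation of $\mathcal N$ at the others. The vector $|\psi'\rangle$ is defined in the same way using $V_{K'}$. Both have norm at most 1.

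### 6.2 Every diagram has many defects

We turn a diagram into a multigraph by grouping its occurrences of $H$ into vertices.

- In a station monomial, pair up the wires arbitrarily. Each pair is a *station vertex*.
- A leftover wire forms a vertex together with the mask. This does not count as a station vertex.
- Each transposer monomial is a vertex.
- Each occurrence in a main or power monomial is a vertex.

Every vertex has degree at most 8.

An edge between station vertices is *proper* if it joins a right slot of some station $j$ to a left slot of station $j+1$. A wire slot is an *output slot* if the mode $c$ chosen for its query places it in $\mathsf O_c$.

**Definition 6.2.** A *defect* is one of the following.

- **Type A.** Either an edge for which some cell $b$ is hidden at both ends and lies in both patterns or in neither; or two edges from one slot to two different slots.
- **Type B.** A proper edge between queries in different experiments.
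- **Type C.** A proper edge from an output slot to a query in the same round or an earlier one.

**Lemma 6.3.** *In a diagram of nonzero value, every vertex is within distance $2L$ of a vertex incident to a defect.*

*Proof.* We first show that every vertex other than a station vertex is incident to a type A defect.

Unless the vertex is a quadratic monomial, it contains an occurrence in a slot with empty pattern and no exposed cell. By (P), the other end of that edge has a hidden cell outside its pattern. So the edge is a defect.

Now consider a quadratic monomial whose exposed cell has index $a$. If the two occurrences in that slot are matched to different slots, we have a defect. Suppose they are matched to the same slot. If cell $a$ is exposed there too, then both patterns have size at most $L-1$. Some $b\ne a$ lies in neither, and again we have a defect.

If cell $a$ is hidden there, we claim that the diagram has value zero. Let $P,Q$ be the $a$-th factors of the Paulis on the two edges. Write them as $P^\dagger,Q^\dagger$ at the hidden end, so that we may average over the Pauli group with phases. They enter only through $P\Phi Q$ on $\mathsf{AA}'$, and through one of $(PQ)^\dagger$, $(QP)^\dagger$ or their transposes on the hidden cell. For a Pauli string $U$:

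- The substitution $(P,Q)\mapsto(PU,U^\dagger Q)$ fixes $PQ$, and conjugates $P\Phi Q$ by $U^\top$ on $\mathsf A'$.
- The substitution $(P,Q)\mapsto(UP,QU^\dagger)$ fixes $QP$, and conjugates $P\Phi Q$ by $U$ on $\mathsf A$.

The average over $P,Q$ is therefore fixed by $\mathcal D_{\mathsf A'}$ or by $\mathcal D_{\mathsf A}$. So $\mathcal P$ annihilates it, which proves the claim.

Suppose now that no vertex within distance $2L$ of $v$ is incident to a defect. All these vertices are station vertices. An edge between two of them must have complementary patterns, since otherwise it is a type A defect. So all such edges are proper. As there is no type B defect, all these vertices belong to one experiment.

Following edges to the left and right from $v$, we reach every station within $L-1$ steps. Each active query has a monomial from only one sector. Thus the experiment makes at least $L$ queries.

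Next, every station vertex at an open station contains an output slot. Its mode must act on that station, or the value would be zero. The run mode outputs all far slots, and the reverse mode outputs all near slots. A link outputs the far slots of all wires but one, and the vertex contains two wires.

Start from the vertex reached at station $r$, and repeatedly follow an edge from an output slot. We can take $r-1$ steps, because all stations within distance $r-2$ of station $r$ are open. The walk stays within distance $2L$ of $v$. As there is no type C defect, each step reaches a strictly later round. Thus the experiment also has at least $r$ rounds, which contradicts the tester being $(L,r)$-limited. ∎

### 6.3 Defects make diagrams small

**Lemma 6.4.** *A diagram of size $\ell$ with $h$ vertex-disjoint defects of the same type has value at most $4^\ell D^{-h}$ in absolute value.*

*Proof.* *Type A.* For a single edge, average over the $b$-th factor of its Pauli with all other factors fixed. By (2), this leaves $\mathrm{SWAP}/D$ on the two cells, multiplied on each side by a unitary.

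For two edges from one slot, choose $b$ hidden in all three slots. This is possible because $2L\ge4$. Average over the $b$-th factors of both Paulis. Up to unitaries, this leaves a product $E_{12}E'_{13}$ on three cells, where each factor is $\mathrm{SWAP}/D$ or $\Phi$. Its norm is at most $1/D$, since $\|\Phi_{12}\Phi_{13}\|_\infty=1/D$.

These averages involve only hidden cells, so they do not affect $\psi$, $\psi'$ or the coefficients. Different defects use different cells. Hence the averaged $G$ in (15) has norm at most $D^{-h}$.

For the other two types, average over the entire Pauli string on each chosen edge. The patterns are complementary, so this produces the projection $\Phi$ on the two environment slots. Let $\Pi$ be the product of these $h$ projections. The averaged amplitude is at most $\|\Pi\psi\|$ in absolute value, and it remains to bound this norm.

*Type B.* Keeping the record $z$ of all measurement outcomes in a register, we have
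$$|\psi\rangle=\sum_z|z\rangle\otimes\bigotimes_e|\psi_{z,e}\rangle,$$
where $|\psi_{z,e}\rangle$ is a vector on the environments of experiment $e$. Split the experiments into two classes so that at least $h/2$ chosen edges cross between them. A random split achieves this in expectation.

For each $z$, the environment vector is a product across the split. Projecting a product vector onto a maximally entangled state of Schmidt rank $N$ across the split multiplies its norm by at most $N^{-1/2}$. Therefore $\|\Pi\psi\|\le n^{-h/4}\le D^{-h}$.

*Type C.* If a station slot is an output slot for mode $c$, then $V_K\Pi_c$ has a tensor factor $|\Phi\rangle$ between that slot in the environment and the same slot in the output. This is immediate from the definition of $V_K$.

Later operations do not act on environments. We may therefore apply each projection in $\Pi$ immediately after the round containing its output slot. Its other slot already exists at that time.

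The output slot's environment copy is then maximally entangled with an output register, and independent of everything else. Projecting it jointly with another environment slot onto $\Phi$ multiplies the norm by exactly $1/n$, as in teleportation. The chosen edges are disjoint, so each projection leaves intact the fresh pairs needed for the others. All remaining operations are contractions, and so $\|\Pi\psi\|\le n^{-h}\le D^{-h}$. ∎

### 6.4 Proof of Theorem 4.3

A diagram of size $\ell$ has at least $\ell/8$ vertices. Since degrees are at most 8, we can greedily select a $9^{-4L-4}$ fraction of them at pairwise distance greater than $4L+4$.

If the value is nonzero, Lemma 6.3 gives a defect lying within distance $2L+2$ of each selected vertex. These defects are vertex-disjoint, and at least a third have the same type. By Lemma 6.4, the absolute value of the diagram is at most $4^\ell D^{-\zeta\ell}$, where $\zeta=9^{-4L-4}/24$.

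We now count diagrams. The sectors have $O_L(k)$ slots in total, so $\ell=O_L(qk)$. The monomials are determined by listing a query and a slot for each occurrence, together with one bit per active query. Each active query has $O_L(k^4)$ possible modes, and there are at most $\ell^\ell$ matchings. So there are at most $(C_Lqk)^{6\ell}$ diagrams of size $\ell$, for some $C_L$ depending only on $L$.

Set $\xi=\zeta/7$ and suppose $qk\le D^\xi$. As $D\to\infty$,
$$|\mathbb Ep(\boldsymbol H)-p(0)|\le\sum_{\ell\ge1}\big(4(C_Lqk)^6D^{-\zeta}\big)^\ell=o(1).\tag{16}$$

It remains to restrict to genuine channels far from $\mathcal N$. Let $\Omega$ be the event that $\|\boldsymbol H^\gamma\|_\infty\le1/2$ for all $\gamma$. Partial transposition only changes signs of Pauli coefficients, so each $\boldsymbol H^\gamma$ has the same distribution as $\boldsymbol H$.

For a unit vector $v$, the variable $\langle v|\boldsymbol H|v\rangle$ is Gaussian with variance $\eta^2/n$. The unit sphere has a $1/4$-net of size at most $9^{2n}$, and $\|\boldsymbol H\|_\infty$ is at most twice the maximum of $|\langle v|\boldsymbol H|v\rangle|$ over the net. Hence
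$$\Pr(\Omega^c)\le2^{2L}\cdot9^{2n}\cdot2e^{-8n}\le2^{2L+1}e^{-3n}.$$

By Chebyshev's inequality, $\|\boldsymbol H\|_{\bar2}^2\ge\eta^2/2$ with probability $1-o(1)$. When this and $\Omega$ both hold, (1) gives $\|\boldsymbol H\|_{\bar1}\ge\eta^2$. Lemma 4.1 then shows that $\mathcal N_{\tau(\boldsymbol H)}$ is a channel at distance at least $1/512$ from $\mathcal N$.

On $\Omega$ we have $0\le p(\boldsymbol H)\le1$. By Cauchy–Schwarz and hypercontractivity,
$$\mathbb Ep(\boldsymbol H)^2\le1+3^{O(qk)}\Pr(\Omega^c)^{1/2}\,\mathbb Ep(\boldsymbol H)^2.$$
Since $qk=o(n)$, it follows that $\mathbb Ep(\boldsymbol H)^2\le2$ for large $D$. Therefore $\Omega^c$ contributes $o(1)$ to $\mathbb Ep(\boldsymbol H)$.

A correct tester would thus have $\mathbb Ep(\boldsymbol H)\le1/3+o(1)$ and $p(0)\ge2/3$. This contradicts (16). ∎
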